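\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\hist}{\mathcal H_0}
\DeclareMathOperator{\logit}{logit}

\title{When Does Polyculture Overtake Monoculture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedden and Raghavan proved that greedy bandit learners identify the better of two arms more often when divided into $k$ independent groups than when they share one history, provided the horizon is long enough. We determine how long it must be. With $N$ common initial samples per arm and equal total budgets, polyculture takes the lead at a horizon of order $N^{1+\alpha}$, for an explicit $\alpha>0$ depending on $k$ and on whether the two means sum to more than one. At horizons large compared with $N$ but small compared with $N^{1+\alpha}$, monoculture is strictly more reliable. We find both failure probabilities up to constant factors and characterize when polyculture's lead is permanent. We also extend the long-run comparison to any number of arms and general rewards, with an exact formula for the limit.
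\end{abstract}

\section{Introduction}

When everyone consults the same algorithm, an option that makes a poor first impression may never get a second look. This is one of several worries about \textit{algorithmic monoculture} \citep{kr}. \citet{hr} make it precise in a two-armed bandit model. They compare a society of greedy agents who all share their observations with a \textit{polyculture} of $k$ separate groups. Their Theorem 1 says that, for sufficiently large horizons, an observer who pools all the data is more likely to find the better arm under polyculture.

But how large is sufficiently large? Their proof passes to the limit, so it gives no horizon. Nor does it say what happens beforehand. If monoculture were better for a long initial period, the force of the theorem would depend on how long a society can wait.

We show that there is such a period, and we find its order of magnitude (\S\ref{sec:crossover}). It grows faster than the amount of information the agents share at the outset. For example, with two groups and $N$ initial samples per arm, it lasts for order $N^{6/5}$ or $N^{5/3}$ rounds, depending on the means. We then show that the long-run advantage of polyculture holds well beyond two Bernoulli arms (\S\ref{sec:many}).

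\section{Exploration}

We use the model of \citet{hr}, which builds on \citet{bhss}. Two arms give Bernoulli rewards with means $1>\mu_1>\mu_2>0$. Everyone sees a common history $\hist$ of $N$ samples from each arm. Then $T$ agents are divided equally among $k$ groups, or \textit{runs}. Each agent pulls the arm with the higher empirical mean, computed from $\hist$ and the earlier rewards in her own run. Ties go to arm 2.

An observer pools all the data, counting $\hist$ once, and \textit{fails} unless arm 1 has the strictly higher pooled mean. Let $P_k=P_k(N,T)$ be the probability of failure. Monoculture is the case $k=1$. Both systems thus have the same total budget $T$, which we always take to be a multiple of $k$.\footnote{The appendix of \citet{hr} gives $T$ pulls to each run and notes that the convention is immaterial in the limit. At finite horizons it matters, and equal budgets separate the effect of information structure from the effect of having more data.}

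\subsection{The Crossover}\label{sec:crossover}

For $k\ge2$, define
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}
1/(3k-1)&\text{if }\mu_1+\mu_2\le1,\\
2/3&\text{if }\mu_1+\mu_2>1\text{ and }k=2,\\
1/(3k-5)&\text{if }\mu_1+\mu_2>1\text{ and }k\ge3.
\end{cases}
\end{equation}

\begin{theorem}[Informal]
For large $N$, monoculture fails less often than polyculture when $N\ll T\ll N^{1+\alpha}$, and polyculture takes the lead at $T\asymp N^{1+\alpha}$. If $\mu_1+\mu_2\le1$ or $\mu_1$ is rational, it keeps the lead forever. Otherwise it keeps the lead through $T=N^2$, but for infinitely many $N$ monoculture is ahead again at a horizon of order at least $N^5$.
\end{theorem}

\noindent Appendix~\ref{app} contains the formal statement and its proof. The differences are substantial. When $T$ is a large constant multiple of $N$, polyculture fails order $\sqrt N$ times as often as monoculture. When its lead is permanent and $T\ge N^2$, monoculture fails order $N^{(k-1)/2}$ times as often as polyculture.

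Here is the intuition. For large $N$, a typical failure involves one arm that is hardly ever pulled, together with a near tie in the pooled means. Under monoculture this requires a coincidence: the favored arm must stay ahead for almost the whole run and yet finish almost level. Under polyculture, each run can finish with a comfortable margin even though the pooled data are nearly tied. Every run counts the favored arm's lucky initial sample in full, whereas the observer counts it once. This route to failure becomes unlikely only when the runs are long. The two regimes in \eqref{eq:alpha} reflect whether the neglected arm is typically the better one or the worse one.

Earlier work addresses neighboring questions. \citet{bhss} bound the probability that a single greedy run abandons the best arm. \citet{lfh} study greedy selection as the number of arms grows, and \citet{zlw} bound the finite-horizon regret of a single greedy learner. \citet{imsw} use independent greedy groups to obtain sublinear regret, and \citet{zollman} observes a trade-off between speed and reliability in simulated networks. To our knowledge, neither the crossover horizon nor the reversal below it was previously established.

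\subsection{Many Arms}\label{sec:many}

One might wonder whether polyculture's eventual advantage depends on there being only two arms. It does not.

\begin{theorem}[Informal]
With any number of arms and any integrable, nonconstant reward distributions, $P_k\to\EE[p(\hist)^k]$ as $T\to\infty$. Here $p(\hist)$ is the probability, given $\hist$, that one run settles on a suboptimal arm.
\end{theorem}

For two Bernoulli arms, \citet{hr} prove this for $k=1$ and prove the corresponding upper bound for $k\ge2$. Equality shows that each additional group strictly helps in the long run, unless $\hist$ alone determines whether a run succeeds. Our proof describes a run through the minima of its running means, an idea we take from \citet{lfh} and \citet{zlw}.

\section{Conclusion}

Polyculture explores better in the long run, but a society that begins with a large body of common evidence must wait disproportionately long to benefit. Until then, dividing its agents can make its collective judgment worse.

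Our finite-horizon results concern two Bernoulli arms, large $N$, and horizons exceeding a constant multiple of $N$. The constants depend on $\mu_1,\mu_2,k$, and we have not tried to compute them. We leave open how the crossover behaves when the gap shrinks or the number of groups grows with $N$.

\begin{thebibliography}{99}\small
\bibitem[Addario-Berry and Reed(2008)]{ar} L. Addario-Berry and B. Reed. Ballot theorems, old and new. In \textit{Horizons of Combinatorics}. Springer, 2008.
\bibitem[Bahadur and Ranga Rao(1960)]{br} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \textit{Annals of Mathematical Statistics}, 31, 1960.
\bibitem[Banihashem et~al.(2023)]{bhss} K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.
\bibitem[Caravenna and Chaumont(2013)]{cc} F. Caravenna and L. Chaumont. An invariance principle for random walk bridges conditioned to stay positive. \textit{Electronic Journal of Probability}, 18(60), 2013.
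\bibitem[Glynn and Juneja(2004)]{gj} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In \textit{Winter Simulation Conference}, 2004.
\bibitem[Hedden and Raghavan(2026)]{hr} B. Hedden and M. Raghavan. Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.
\bibitem[Immorlica et~al.(2020)]{imsw} N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu. Incentivizing exploration with selective data disclosure. In \textit{ACM EC}, 2020. arXiv:1811.06026.
\bibitem[Khinchin(1964)]{kh} A. Ya. Khinchin. \textit{Continued Fractions}. University of Chicago Press, 1964.
\bibitem[Kleinberg and Raghavan(2021)]{kr} J. Kleinberg and M. Raghavan. Algorithmic monoculture and social welfare. \textit{PNAS}, 118(22), 2021.
\bibitem[Li et~al.(2023)]{lfh} Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.
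\bibitem[Zhou et~al.(2026)]{zlw} K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.
\bibitem[Zollman(2007)]{zollman} K. Zollman. The communication structure of epistemic communities. \textit{Philosophy of Science}, 74, 2007.
\end{thebibliography}

\appendix
\section{Failure Probabilities Under Monoculture and Polyculture}\label{app}

\paragraph*{Notation.}
Each run has an independent \textit{schedule} of iid rewards for each arm, read in order as that arm is pulled. An arm's \textit{estimate} is its empirical mean, including $\hist$. Let $m=T/k$ and $\tau=T/N$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\mu_1,\mu_2,k$.

Let $D(\cdot\|\cdot)$ be the Bernoulli relative entropy, $D_{12}=D(\mu_1\|\mu_2)$ and $D_{21}=D(\mu_2\|\mu_1)$. The usual rate for misordering two sample means \citep{gj} is
\[
I(n_1,n_2)=\min_{\theta}\bigl[n_1D(\theta\|\mu_1)+n_2D(\theta\|\mu_2)\bigr].
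\]
Put $I_1=I(N,N+T)$ and $I_2=I(N+T,N)$. Define
\[
q=\frac{\min(\tau,N)^{1/2}}{N},\qquad r=\frac1{N\tau^{3/2}},\qquad
w=\mathbf 1_{k\ge2}\,\min\Bigl(\frac{\tau}{\sqrt N},1\Bigr)\tau^{-3k/2},
\]
\[
Q_1=\frac{e^{-I_1}}{Nq}\,(q^k+w),\qquad Q_2=\frac{e^{-I_2}}{Nq}\,(rq^{k-1}+w).
\]
For $\tau\ge1$ we have $r\le1/N\le q\le N^{-1/2}$. For $k\ge2$, substitution gives
\begin{equation}\label{eq:compare}
q^k\le w\ \text{ if }\tau\le\sqrt N,\qquad w\le q^k\ \text{ if }\tau\ge\sqrt N,\qquad w\le rq^{k-1}\ \text{ if }\tau\ge N.
\end{equation}

Let $\eta=\min(\mu_2,1-\mu_1)/2$. We use two standard consequences of Stirling's formula and Pinsker's inequality. Uniformly for $\theta\in[\eta/2,1-\eta/2]$,
\begin{align}
\PP(\mathrm{Bin}(n,\theta)=s)&\lesssim n^{-1/2}e^{-(s-n\theta)^2/n}&&\text{for all }s,\label{eq:binup}\\
\PP(\mathrm{Bin}(n,\theta)=s)&\asymp n^{-1/2}e^{-nD(s/n\|\theta)}&&\text{if }s/n\in[\eta/2,1-\eta/2].\label{eq:binlow}
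\end{align}
In particular, each value within $O(\sqrt n)$ of the mean has probability $\asymp n^{-1/2}$ for large $n$.

\paragraph*{Key events.}
Some arm $R$ is pulled $j\le T/2$ times in total. Call it \textit{neglected}, and call the other arm \textit{favored}. In run $i$ they are pulled $j_i$ and $\ell_i=m-j_i$ times. We write
\begin{itemize}
\item $x_0$ and $x$ for the initial and pooled estimates of the neglected arm;
\item $\sigma_0$ for the favored arm's initial reward sum, and $\sigma_i$ for its reward sum in run $i$;
\item $y$ for the favored arm's pooled estimate, and $y_i=(\sigma_0+\sigma_i)/(N+\ell_i)$.
\end{itemize}
Failure means $y\ge x$ if $R=1$, and $x\ge y$ if $R=2$. In union bounds we fix $R$ and the counts $(j_i)$, and regard these quantities as functions of $\hist$ and of schedule prefixes of fixed lengths.

The favored arm's \textit{height over $z$} after $t$ pulls in a run is its reward sum, including $\sigma_0$, minus $(N+t)z$. This is positive exactly when its estimate exceeds $z$. If $\ell_i\ge1$, let $z_i$ be the neglected arm's estimate in run $i$ at the last pull of the favored arm. Let $a_i$ and $b_i$ be the favored arm's initial and final heights over $z_i$. Since $(N+T-j)y=\sigma_0+\sum_i\sigma_i$,
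\begin{equation}\label{eq:heights}
\sum_ib_i=(k-1)(\sigma_0-Ny)+\sum_i(N+\ell_i)(y-z_i).
\end{equation}

\paragraph*{Statement and proof of Theorem~\ref{thm:main}.}
For $k\ge2$, let $T^*(N)$ be the least $T_0$ such that $P_k(N,T)<P_1(N,T)$ for all $T\ge T_0$. The theorem of \citet{hr} says that $T^*(N)$ is finite. Let $\delta(M)$ be the distance from $\mu_1$ to the nearest fraction with denominator at most $M$.

\setcounter{theorem}{0}
\renewcommand{\theHtheorem}{A.\arabic{theorem}}
\begin{theorem}[Formal]\label{thm:main}
Fix $1>\mu_1>\mu_2>0$ and $k$. There are constants $c,C>0$ such that the following hold for $N\ge C$.
\begin{enumerate}
\item[(a)] For $k\ge1$ and $T\ge CN$, we have $Q_1\lesssim P_k\lesssim Q_1+Q_2$. Moreover, $P_k\asymp Q_1+Q_2$ if $\mu_1+\mu_2\le1$, or $\mu_1$ is rational, or $T\le N^2$.
\item[(b)] For $k\ge2$ and $\alpha$ as in \eqref{eq:alpha},
\[
P_1<P_k\ \text{ if }CN\le T\le cN^{1+\alpha},\qquad P_k<P_1\ \text{ if }CN^{1+\alpha}\le T\le N^2.
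\]
If $\mu_1+\mu_2\le1$ or $\mu_1$ is rational, then $T^*(N)\asymp N^{1+\alpha}$.
\item[(c)] Suppose that $k\ge2$, $\mu_1+\mu_2>1$ and $\mu_1$ is irrational. Then
\[
T^*(N)\le\min\{CN/\delta(CN)^2,\ e^{CN}\},
\]
and $T^*(N)\ge cN^5$ for infinitely many $N$. If $|\mu_1-s/d|<e^{-d}$ for infinitely many fractions $s/d$, then $T^*(N)\ge e^{cN}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

The exponent 5 in (c) is sharp. Almost every $\mu_1$ satisfies $\delta(M)\ge M^{-2-o(1)}$, by the Borel--Cantelli lemma, and then $\limsup_N\log T^*(N)/\log N=5$.

\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $Q_1\lesssim P_k\lesssim Q_1+Q_2$. They also give $P_k\gtrsim Q_2$ if $\tau\le N$ or $\mu_1$ is rational. If $\mu_1+\mu_2\le1$, then $I_1\le I_2$ by Lemma~\ref{lem:tilt}, so $Q_2\le Q_1$. This proves (a).

For (b), suppose first that $\mu_1+\mu_2\le1$. Applying (a) to $k$ runs and to one run, and using \eqref{eq:compare},
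\[
\frac{P_k}{P_1}\asymp q^{k-1}+\frac wq\asymp q^{k-1}+\sqrt N\,\tau^{-(3k-1)/2}.
\]
Now suppose that $\mu_1+\mu_2>1$ and $\tau\le N$. Lemma~\ref{lem:tilt} gives $I_1-I_2\gtrsim N$. The other factors in $Q_1/Q_2$ are at most polynomial in $N$, so $Q_1\lesssim Q_2$, and
\[
\frac{P_k}{P_1}\asymp q^{k-1}+\frac wr=q^{k-1}+\sqrt N\min(\tau,\sqrt N)\,\tau^{-3(k-1)/2}.
\]
In both displays, the first term is at most $N^{-1/2}$. The second equals 1 at $\tau=N^\alpha$ and decreases at least as fast as $\tau^{-1/2}$. This gives the two inequalities in (b), and the first display covers all larger $T$ as well. If $\mu_1$ is rational and $\tau\ge N$, then (a) and \eqref{eq:compare} give $P_k/P_1\asymp N^{-(k-1)/2}$, completing (b).

Part (c) follows from Lemmas~\ref{lem:irr-upper} and~\ref{lem:irr-lower}.
\end{proof}

\paragraph*{Statement and proof of Theorem~\ref{thm:many}.}
For this theorem only, there are $K\ge2$ arms with integrable, nonconstant rewards and means $\mu_1>\max_{a\ne1}\mu_a$. Agents break ties by a fixed priority order. The observer fails unless arm 1 has the strictly largest pooled estimate. For one run, let $M_a$ be the infimum of the estimates along arm $a$'s entire schedule, including the initial estimate. Let $W$ maximize $M_a$, with ties broken by priority, and put $p(\hist)=\PP(W\ne1\mid\hist)$.

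\begin{theorem}[Formal]\label{thm:many}
For all $N,k\ge1$,
\[
\lim_{T\to\infty}P_k(N,T)=\EE[p(\hist)^k].
\]
This limit is strictly decreasing in $k$ if $\PP(0<p(\hist)<1)>0$, and is constant otherwise. The condition holds for Bernoulli arms with means in $(0,1)$.
\end{theorem}

\begin{proof}
A centered, nonconstant random walk almost surely has lower limit $-\infty$. So the estimates along each schedule fall below $\mu_a$ at some point, and they converge to $\mu_a$. Hence $M_a<\mu_a$, and the infimum is attained.

An arm $a\ne W$ that reaches its minimum is never pulled again. Thus $W$ is pulled infinitely often, and in particular it is pulled when its estimate is $M_W$. No other arm is pulled after that, so each $a\ne W$ has a final estimate $z_a\le M_W<\mu_W$.

The second largest estimate never increases, since only the largest is updated. If $a\ne W$ is ever pulled, its initial estimate is the largest at its first pull, and $z_a$ is at most the second largest at the end. So $z_a$ is at most the initial estimate of $a$.

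Now take $k$ runs, with winners $W_1,\dots,W_k$. The pooled estimate of an arm that wins some run converges to its mean. By Lemma~\ref{lem:pool}, the pooled estimate of any other arm is eventually a constant no larger than one of its final estimates, and so smaller than $\max_i\mu_{W_i}$. Almost surely, then, the failure indicator converges to the indicator that no $W_i$ equals 1. The winners are independent given $\hist$, and bounded convergence gives the formula. The claim about monotonicity follows from it.

For Bernoulli arms, condition on $\hist$ consisting entirely of ones. The $M_a$ are independent and positive, and each is arbitrarily small with positive probability. So every arm wins with positive probability.
\end{proof}

We return to two Bernoulli arms and assume from now on that $N$ and $\tau$ exceed a sufficiently large constant. The constant $\kappa>0$, the parameters $\theta_{R,j}$ and the laws $\PP_\theta$ are those of Lemma~\ref{lem:tilt}.

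\begin{lemma}\label{lem:upper}
There is a constant $C_1$ such that failure with $j>C_1N$ has probability $\lesssim e^{-(D_{21}+1)N}\lesssim Q_1$. For each $R$, failure with $R$ neglected and $j\le C_1N$ has probability $\lesssim Q_R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}, failure with given $R$ and given counts has probability at most $e^{-\kappa j}$. There are at most $(j+1)^{k-1}$ count vectors with total $j$, and $Q_1\ge N^{-k}e^{-ND_{21}}$. This proves the first claim for large $C_1$. Now let $j\le C_1N$. We may assume $\tau\ge2kC_1$, so that each $\ell_i\ge m/2$. Write $\theta=\theta_{R,j}$.

A \textit{configuration} specifies $(j_i)$, $x$ and $\sigma_0,\dots,\sigma_k$. Its \textit{size} is
\[
G=\Bigl\lceil1+j+N|x-y|+\frac{|\sigma_0-N\theta|}{\sqrt N}+\sum_i\frac{|\sigma_i-\ell_i\theta|}{\sqrt T}\Bigr\rceil.
\]
By Lemma~\ref{lem:tilt} and \eqref{eq:binup}, the prefixes match a given failing configuration with probability
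\begin{equation}\label{eq:config}
\lesssim e^{-I_R}\,e^{-cG}\,N^{-1}T^{-k/2}.
\end{equation}
We will sum over configurations of size $G$ and over the possible $(z_i)$. Write $f\preceq g$ if $f\lesssim G^{O(1)}g$. Powers of $G$ are harmless when we finally sum against $e^{-cG}$.

The definition of $G$ gives $|y-\theta|,|y_i-\theta|\preceq T^{-1/2}$ and $|x-y|\preceq1/N$. Each $z_i$ is obtained from $x$ by deleting at most $j$ samples. So $|z_i-x|\le j/N$, and there are at most $(j+1)^2$ choices of $z_i$ given $x$ and $j$. Consequently $a_i\preceq\sqrt N$. By \eqref{eq:heights} and $b_i\ge-1$,
\begin{equation}\label{eq:bbound}
b_i\preceq\tau+\mathbf 1_{k\ge2}\sqrt N.
\end{equation}
There are $\preceq1$ choices of the counts, $\preceq1+N/\sqrt T$ choices of $x$, and $\preceq\sqrt N$ choices of $\sigma_0$. Together with the factor $N^{-1}$ in \eqref{eq:config}, these contribute
\[
\preceq N^{-1/2}(1+N/\sqrt T)\asymp\frac1{Nq}.
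\]

Given the configuration, the favored arm's $k$ prefixes are independent and uniformly ordered. By Lemma~\ref{lem:path}, the height over $z_i$ in run $i$ must stay at least $-1$. By Lemma~\ref{lem:ballot}(a), this has probability $\preceq\sqrt N(b_i+2)/T$. (If $\sigma_i/\ell_i\notin[\eta,1-\eta]$, then $G\gtrsim\sqrt T$ and the bound is trivial.)

Suppose we know that $b_i\preceq\beta$, where $\beta\ge1$. Then $\sigma_i$ has $\preceq\min(\beta,\sqrt T)$ choices. Including its factor $T^{-1/2}$ from \eqref{eq:config}, run $i$ contributes
\[
\preceq\frac{\min(\beta,\sqrt T)}{\sqrt T}\cdot\frac{\sqrt N\,\beta}{T}
=\begin{cases}r&\text{if }\beta=1,\\ \tau^{-3/2}&\text{if }\beta=\sqrt N,\\ q&\text{if }\beta=\tau.\end{cases}
\]
It remains to bound the product of these contributions.

\emph{Case 1: $k\ge2$ and $\tau\le\sqrt N$.} By \eqref{eq:bbound}, we may take $\beta=\sqrt N$ for every run. Since $|x-y|\preceq1/N$, the last sum $\sigma_k$ has only $\preceq\tau$ choices once the others are fixed. The product is $\preceq(\tau/\sqrt N)\tau^{-3k/2}=w$.

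In the remaining cases $k=1$ or $\tau>\sqrt N$, so \eqref{eq:bbound} permits $\beta=\tau$.

\emph{Case 2: $R=1$.} The product is $\preceq q^k$.

\emph{Case 3: $R=2$ and some $b_i\le0$.} Taking $\beta=1$ for that run gives $\preceq rq^{k-1}$.

\emph{Case 4: $R=2$ and every $b_i>0$.} By Lemma~\ref{lem:path}, $k\ge2$ and the $z_i$ are final estimates. We claim that every $b_i\preceq\sqrt N$, so that the product is $\preceq\tau^{-3k/2}=w$. Let $\bar z$ and $z^*$ be the average and maximum of the $z_i$. If $x\le\bar z$, then $y\le x$ gives
\[
\sum_i(N+\ell_i)(y-z_i)\le\sum_i(N+m-j_i)(x-z_i)\le j,
\]
and the claim follows from \eqref{eq:heights}. If $x>\bar z$, Lemma~\ref{lem:pool} forces $j>N$ and $x<z^*$. Both $x$ and $z^*$ have denominators at most $N+j\le2G$. For a run $i$ attaining $z^*$, therefore,
\[
(2G)^{-2}\le z^*-x<y_i-y\preceq T^{-1/2}.
\]
Thus $T\preceq1$, and the claim is trivial.

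In each case, multiplying by $e^{-I_R-cG}/(Nq)$ and summing over $G$ gives $\lesssim Q_R$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $P_k\gtrsim Q_1$. If $\tau\le N$ or $\mu_1$ is rational, then also $P_k\gtrsim Q_2$.
\end{lemma}

\begin{proof}
Fix $R$ and let $\theta=\theta_{R,0}$. Let $\mathcal X$ consist of the multiples $x_0$ of $1/N$ with
\[
2k/N\le\theta-x_0\le(2k+1)/N+T^{-1/2}.
\]
It has $\gtrsim1+N/\sqrt T$ elements. By \eqref{eq:binlow}, with $\PP_\theta$-probability $\gtrsim1/(Nq)$ we have $x_0\in\mathcal X$ and
\[
a:=\sigma_0-Nx_0\in[\sqrt N,2\sqrt N].
\]
If the favored arm's height over $x_0$ stays positive in every run, then $j=0$ and
\begin{equation}\label{eq:excess}
(N+T)(y-x)=\sum_ib_i-(k-1)a.
\end{equation}
In the first two constructions below, failure occurs with $j=0$ and $|x-y|\lesssim1/N$. By Lemma~\ref{lem:tilt}(c), passing from $\PP_\theta$ to $\PP$ then costs a factor $\gtrsim e^{-I_R}$.

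\emph{The term $q^k$, for $R=1$, when $k=1$ or $\tau\ge\sqrt N$.} Require every favored schedule to be steady over $x_0$, in the sense of Lemma~\ref{lem:steady}. This has probability $\gtrsim q^k$. Each $b_i\ge2\tau$, and $a\le2\tau$ if $k\ge2$. So \eqref{eq:excess} lies between $0$ and $O(\tau)$, as required.

\emph{The term $w$, for either $R$, when $k\ge2$ and $\tau\le N$.} Choose attainable final heights
\[
b_1,\dots,b_{k-1}\in\Bigl[\Bigl(1-\frac1k\Bigr)a-\frac a{8k},\ \Bigl(1-\frac1k\Bigr)a\Bigr].
\]
Choose $b_k$ so that \eqref{eq:excess} has the sign that causes failure and has absolute value at most $\min(\tau,\sqrt N)/8$. There are $\gtrsim N^{(k-1)/2}\min(\tau,\sqrt N)$ choices, and all the $b_i$ lie in $[a/4,2a]$. Since $|\theta-x_0|\lesssim T^{-1/2}$, each run ends at its prescribed height with probability $\gtrsim T^{-1/2}$. Given this, it stays positive with probability $\gtrsim1/\tau$, by Lemma~\ref{lem:ballot}(b). The product of these quantities is $\gtrsim w$.

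\emph{The term $rq^{k-1}$, for $R=2$, when $k=1$ or $\tau\ge\sqrt N$.} If $\tau\le N$, apply Lemma~\ref{lem:late} with $z=x_0$ and the empty string, and sum over $x_0\in\mathcal X$.

If $\tau>N$ and $\mu_1$ is rational, take $z=\mu_1$ and $x_0=\lceil N\mu_1\rceil/N$. Choose $j_0=O(1)$ such that $j_0\mu_1\ge1$ and $(N+j_0)\mu_1$ is an integer. The string of length $j_0$ consisting of $(N+j_0)\mu_1-Nx_0$ ones followed by zeros meets the hypothesis of Lemma~\ref{lem:late}. Here $|\theta-z|\lesssim1/\tau\le T^{-1/2}\le1/N$ and $1/(Nq)=N^{-1/2}$.

In both cases $|\theta-z|\lesssim T^{-1/2}$, so the factor $\Gamma$ in Lemma~\ref{lem:late} is $\gtrsim1$. We obtain $P_k\gtrsim e^{-I_2}rq^{k-1}/(Nq)$.

By \eqref{eq:compare} and $r\le q$, each term of $Q_1$ and $Q_2$ has been obtained wherever it is the larger one, within the stated ranges.
\end{proof}

\begin{lemma}\label{lem:late}
Let $\theta=\theta_{2,0}$, and suppose that $k=1$ or $\tau\ge\sqrt N$. Let $z$ satisfy
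\[
-O(1/N)\le\theta-z\le O(1/N+T^{-1/2}),
\]
and let $x_0\in[z,z+1/N]$ be a multiple of $1/N$. Suppose that some string of $O(1)$ rewards takes arm 2's estimate from $x_0$ to exactly $z$, without going below $z$. Then the probability that arm 2 has initial estimate $x_0$ and the observer fails is
\[
\gtrsim e^{-I_2}N^{-1/2}\,rq^{k-1}\,\Gamma,\qquad\text{where }\Gamma=e^{-mD(z_0\|\theta)}\text{ for some }z_0=z+O(\sqrt N/T).
\]
\end{lemma}

\begin{proof}
Work under $\PP_\theta$. With probability $\gtrsim N^{-1/2}$, arm 2 starts at $x_0$ and arm 1 starts at a height $a\in[\sqrt N,2\sqrt N]$ over $z$. Let $J$ be a large constant.

In run 1, require arm 1's height over $z$ to stay positive for $\ell=m-J$ pulls and to end in $(1,2]$, with the next $J$ rewards equal to zero. Require arm 2's schedule to begin with the given string, followed by $J$ ones. The fraction of ones among those $\ell$ rewards is $z+O(\sqrt N/T)$. By \eqref{eq:binlow} and Lemma~\ref{lem:ballot}(b), these requirements have probability $\gtrsim T^{-1/2}\Gamma\cdot\sqrt N/T=r\Gamma$.

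Arm 2 cannot be pulled beyond the string until arm 1 has been pulled $\ell$ times, so it is pulled at most $J$ times. Its estimate stays at least $z$, so arm 1 is pulled at most $\ell+\lceil2/z\rceil$ times. Hence arm 2 yields at least $J-O(1)$ ones, and arm 1 ends at height $O(1)$ over $z$.

In each other run, require arm 2's schedule to begin with $O(1)$ zeros, enough to lower its estimate to some $z'\le\theta-2k/N$ with $|z-z'|=O(1/N)$. Require arm 1's schedule to be steady over $z'$. By Lemma~\ref{lem:steady}, this has probability $\gtrsim q$ per run. Arm 2 is then pulled $O(1)$ times, and arm 1 ends at height $O(\tau)$ over $z$.

The sum of arm 1's final heights over $z$, minus $(k-1)a$, equals $(N+T-j)(y-z)$. Therefore
\[
|y-z|=O(1/N),\qquad \frac{\eta J-O(1)}{N+j}\le x-z\le\frac{J+O(1)}{N},
\]
where the $O(\cdot)$ constants do not depend on $J$. For large $J$ the observer fails, with $j=O(1)$ and $|x-y|=O(1/N)$. Lemma~\ref{lem:tilt}(c) completes the proof.
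\end{proof}

\begin{lemma}\label{lem:steady}
Let $\theta\in[\mu_2,\mu_1]$ and $2k/N\le\theta-z\lesssim1/N+T^{-1/2}$. Suppose that the favored arm's initial height over $z$ is in $[\sqrt N,3\sqrt N]$. Call its schedule \emph{steady over $z$} if the height stays positive for $m$ pulls and ends in $[2\tau,C\tau]$. For a suitable constant $C$, this has $\PP_\theta$-probability $\gtrsim q$.
\end{lemma}

\begin{proof}
The expected final height lies between $2\tau$ and $O(\tau+\sqrt T)$. So $\gtrsim\min(\tau,\sqrt T)$ attainable values in $[2\tau,C\tau]$ are within $O(\sqrt T)$ of it, and each has probability $\gtrsim T^{-1/2}$. Given any of them, Lemma~\ref{lem:ballot}(b) keeps the height positive with probability $\gtrsim\sqrt N\tau/T=N^{-1/2}$. Finally, $\min(\tau,\sqrt T)/\sqrt{TN}=q$.
\end{proof}

\begin{lemma}\label{lem:irr-upper}
The upper bound in Theorem~\ref{thm:main}(c) holds.
\end{lemma}

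\begin{proof}
Both proposed horizons exceed $N^2$. For $T\ge N^2$, we have $Q_1\lesssim N^{-(k-1)/2}P_1$ by \eqref{eq:compare} and Lemma~\ref{lem:lower}. So it suffices to show $P_k\lesssim Q_1$. If $T\ge e^{CN}$ with $C$ large, this follows from Lemma~\ref{lem:upper} and $Q_2/Q_1\lesssim e^{ND_{21}}\tau^{-3/2}$.

Next let $\delta=\delta((1+C_1)N)$ and $T\ge CN/\delta^2$. By Lemma~\ref{lem:upper}, we need only consider failure with $R=2$ and $j\le C_1N$. Every $z_i$ is then at distance at least $\delta$ from $\mu_1$. By Lemma~\ref{lem:path}, for some $i$ either $|y_i-z_i|\le1/\ell_i\le\delta/2$ or $y\le z_i<y_i$. In both cases, one of $y,y_1,\dots,y_k$ is at distance at least $\delta/2$ from $\mu_1$. Hoeffding's inequality and a union bound over the counts bound this probability by $O(N^ke^{-cT\delta^2})$. This is $\lesssim Q_1$ for large $C$.
\end{proof}

\begin{lemma}\label{lem:irr-lower}
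The lower bounds in Theorem~\ref{thm:main}(c) hold.
\end{lemma}

\begin{proof}
Put $\gamma=\min\{\kappa/10,(D_{21}-D_{12})/2\}>0$ and $\varepsilon=\min(\gamma,1)/20$. We use standard facts about the continued fraction convergents $s_n/d_n$ of $\mu_1$ \citep{kh}:
\[
|\mu_1-s_n/d_n|<d_n^{-2},\qquad d_{n+2}\ge2d_n,\qquad |d\mu_1-s|\ge|d_n\mu_1-s_n|\ \text{ for }1\le d<d_{n+1}.
\]
Take one of the infinitely many $n$ with $d_{n+1}>1.1d_n$. Put $z=s_n/d_n$ and $\delta=|\mu_1-z|$. Let $N$ be the least positive multiple of $d_n$ with $e^{-\varepsilon N}\le\delta$. For large $n$,
\begin{equation}\label{eq:approx}
e^{-\varepsilon N}\le\delta\le N^{-2},\qquad\delta(1.1N)\ge\delta/1.1.
\end{equation}
If $N=d_n$, this follows from the facts above. If $N>d_n$, minimality gives $\delta<e^{-\varepsilon N/2}$. Every other fraction with denominator at most $1.1N$ then differs from $z$ by at least $1/(1.1N^2)\ge2\delta$, and \eqref{eq:approx} again follows.

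Let $v=\mu_1(1-\mu_1)$, and let $T$ be a multiple of $k$ nearest to $2v\gamma N/\delta^2$. Then $T\gtrsim N^5$. Also $\theta_{2,j}=\mu_1+O(\delta^2)$ for $j\le N/10$.

Consider monoculture. By Lemma~\ref{lem:tilt}, failure with $R=1$, or with $R=2$ and $j>N/10$, has probability $\lesssim e^{-I_2-\gamma N}$. For $R=2$ and $j\le N/10$, Lemma~\ref{lem:path} shows that failure requires $|y-z_1|\lesssim1/T$. By \eqref{eq:approx}, this implies $|y-\theta_{2,j}|\ge(1-o(1))\delta/1.1$. Lemma~\ref{lem:tilt} and the Chernoff bound show that this kind of failure has probability at most
\[
\sum_j2e^{-I_2-\kappa j}\exp\Bigl(-(1-o(1))\frac{T\delta^2}{2v\cdot1.21}\Bigr).
\]
Thus $P_1\lesssim e^{-I_2-0.8\gamma N}$.

For polyculture, apply Lemma~\ref{lem:late} with $x_0=z$ and the empty string. Here $\Gamma=e^{-(1+o(1))\gamma N/k}$, and $r\ge T^{-3/2}\ge e^{-3\varepsilon N-o(N)}$ by \eqref{eq:approx}. Since $k\ge2$, we get $P_k\gtrsim e^{-I_2-0.7\gamma N}$. Hence $P_k>P_1$ for large $n$, and $T^*(N)>T\gtrsim N^5$.

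Finally, suppose that $|\mu_1-s/d|<e^{-d}$ infinitely often. Use these fractions, in lowest terms, in place of $s_n/d_n$. Then $N>d$, which is the case in which we used no property of convergents. There $\delta<e^{-\varepsilon N/2}$, so $T\gtrsim e^{\varepsilon N}$.
\end{proof}

\begin{lemma}\label{lem:path}
Suppose that every $\ell_i\ge1$. Then $z_i\le x_0$. The favored arm's height over $z_i$ in run $i$ is nonnegative before its last pull, and $b_i\ge-1$. If $R=2$ and the observer fails, then one of the following holds:
\begin{enumerate}
\item some $b_i\in[-1,0]$;
\item $k\ge2$, each $z_i$ is arm 2's final estimate in run $i$, and $y\le x\le z_i<y_i$ for any $i$ maximizing $z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
As \citet{hr} observe, the smaller of the two estimates never increases, because an arm attaining it is not pulled. At the last pull of the favored arm, the smaller estimate is $z_i$. So $z_i\le x_0$, and the favored arm has estimate at least $z_i$ whenever it is pulled. One pull lowers its height by at most 1.

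If $b_i>0$, the favored arm is still strictly ahead after its last pull, so that pull ends the run. If this holds for every $i$, Lemma~\ref{lem:pool} gives $x\le\max_iz_i$, and failure gives $y\le x$. This is impossible for $k=1$, when $y=y_1$.
\end{proof}

\begin{lemma}\label{lem:pool}
Suppose an arm has initial estimate $x_0$, and has estimate $z_i\le x_0$ after $j_i$ pulls in run $i$. Let $x$ be its pooled estimate and $j=\sum_ij_i$. If $z^*$ and $\bar z$ are the maximum and average of the $z_i$, then
\[
(N+j)(z^*-x)\ge kN(z^*-\bar z)\ge0.
\]
\end{lemma}

\begin{proof}
Counting $\hist$ once gives $(N+j)x=\sum_i(N+j_i)z_i-(k-1)Nx_0$. Hence
\[
(N+j)(z^*-x)=\sum_i(N+j_i)(z^*-z_i)+(k-1)N(x_0-z^*).\qedhere
\]
\end{proof}

The next lemma is the classical exponential change of measure \citep{br}. Let $\PP_\theta$ be the law under which both arms are Bernoulli$(\theta)$. For given $R$ and $j\le T/2$, let $(n_1,n_2)$ be the pooled sample sizes, and let $\theta_{R,j}\in[\mu_2,\mu_1]$ attain $I(n_1,n_2)$.

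\begin{lemma}\label{lem:tilt}
There are constants $\kappa,\lambda>0$ such that the following hold.
\begin{enumerate}
\item[(a)] We have $I_1\le ND_{21}$, $I_1=ND_{21}-O(N/\tau)$ and $I_2=ND_{12}-O(N/\tau)$. If $\mu_1+\mu_2\le1$, then $I_1\le I_2$. Otherwise $D_{21}>D_{12}$ and $I_1-I_2\gtrsim N$.
\item[(b)] We have $|\theta_{R,j}-\mu_{3-R}|\lesssim(N+j)/T$. The likelihood ratio of a failing sample under $\PP$, relative to $\PP_{\theta_{R,j}}$, is at most $\exp(-I_R-\kappa j-\lambda N|x-y|/2)$.
\item[(c)] Let $E$ be an event, determined by the observed data, on which $R$ is neglected, $j=O(1)$ and $|x-y|=O(1/N)$. Then $\PP(E)\gtrsim e^{-I_R}\PP_{\theta_{R,0}}(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=n_1+n_2=2N+T$ and $\lambda=\logit\mu_1-\logit\mu_2$. The minimizer satisfies $n\logit\theta=n_1\logit\mu_1+n_2\logit\mu_2$, which gives the first claim in (b). Substituting it gives $I(n_1,n_2)=n\varphi(n_1/n)$, where
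\[
\varphi(t)=-\log\bigl(\mu_1^t\mu_2^{1-t}+(1-\mu_1)^t(1-\mu_2)^{1-t}\bigr).
\]
This function is smooth and strictly concave, with $\varphi(0)=\varphi(1)=0$, $\varphi'(0)=D_{21}$ and $\varphi'(1)=-D_{12}$. The estimates for $I_1$ and $I_2$ follow. If $\mu_1+\mu_2=1$, then $\varphi(t)=\varphi(1-t)$ and $I_1=I_2$. Otherwise
\[
D_{12}-D_{21}=\int_{\mu_2}^{\mu_1}\frac{\mu_1+\mu_2-2u}{u(1-u)}\,du
\]
has the sign of $1-\mu_1-\mu_2$, as we see by pairing $u$ with $\mu_1+\mu_2-u$. This proves (a) for large $\tau$.

Put $\kappa=\varphi(1/2)$. For large $\tau$, both $\varphi(N/n)$ and $\varphi(1-N/n)$ are at most $\kappa/2$. Comparing $\varphi$ with its chords from these points to $1/2$ gives $I(n_1,n_2)\ge I_R+\kappa j$. A sample with pooled means $\hat\mu_1,\hat\mu_2$ has likelihood ratio exactly
\begin{equation}\label{eq:lr}
\exp\Bigl(-I(n_1,n_2)-\lambda\frac{n_1n_2}{n}(\hat\mu_2-\hat\mu_1)\Bigr).
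\end{equation}
Since $n_1n_2/n\ge N/2$, this proves (b).

For (c), delete the $j$ new samples of the neglected arm and append $j$ arbitrary samples of the favored arm. This changes the log likelihood ratio relative to $\PP_{\theta_{R,0}}$ by $O(1)$, and changes $x-y$ by $O(1/N)$. Now apply \eqref{eq:lr} with $j=0$, where $n_1n_2/n\le N$.
\end{proof}

Our last lemma is a ballot estimate of a familiar kind; see \citet{ar} and \citet{cc}. We need it uniformly in the slope and for distant endpoints, so we include a proof by the standard method of splitting the path.

\begin{lemma}\label{lem:ballot}
Arrange $s$ ones and $\ell-s$ zeros uniformly at random, with partial sums $S_t$ and with $\ell$ large. For $z\in[0,1]$, let $h_t=a+S_t-zt$ and $b=h_\ell$, where $a,b\ge0$.
\begin{enumerate}
\item[(a)] If $z$ or $s/\ell$ lies in $[\eta,1-\eta]$, then $\PP(\min_th_t\ge0)\lesssim(a+1)(b+1)/\ell$.
\item[(b)] If $z\in[\eta,1-\eta]$, $1\le a\le\sqrt\ell$ and $b\ge1$, then $\PP(\min_th_t>0)\gtrsim\min(1,ab/\ell)$.
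\end{enumerate}
\end{lemma}

\begin{proof}
First consider an unconditioned walk $h_t$ from $a\ge0$, with iid steps in $[-1,1]$ of mean $d\ge0$ and variance $v\gtrsim1$. We claim that
\begin{equation}\label{eq:survive}
\PP(h_0,\dots,h_t\ge0)\lesssim(a+1)(d+t^{-1/2}).
\end{equation}
Put $u=\min\{\sqrt t,v/(2d)\}-2$. The claim is trivial if $u<a$. Otherwise let $\zeta$ be the exit time from $[0,u]$. Optional stopping gives
\[
v\,\EE\zeta\le\EE(h_\zeta+1)^2\le(u+2)\,\EE(h_\zeta+1)=(u+2)(a+1+d\,\EE\zeta).
\]
So $\EE\zeta\le2(u+2)(a+1)/v$ and $\EE(h_\zeta+1)\le2(a+1)$. Markov's inequality, applied to $\{\zeta>t\}$ and $\{h_\zeta>u\}$, proves \eqref{eq:survive}.

For (a), reversing time and exchanging zeros with ones lets us assume $b\ge a$. Let $p=s/\ell$. If $p\notin[\eta/2,1-\eta/2]$, then $b\gtrsim\ell$ and the bound is trivial. Otherwise, by \eqref{eq:binup} and \eqref{eq:binlow}, the joint law of the first and last $\lfloor\ell/3\rfloor$ entries is at most a constant times their law under iid Bernoulli$(p)$ sampling. Under that law, the first part is a walk from $a$ with drift $(b-a)/\ell$. The last part, read backward, is an independent walk from $b$ that lies below a centered walk. By \eqref{eq:survive}, the probability in (a) is
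\[
\lesssim(a+1)\Bigl(\frac b\ell+\frac1{\sqrt\ell}\Bigr)\min\Bigl(1,\frac{b+1}{\sqrt\ell}\Bigr)\lesssim\frac{(a+1)(b+1)}\ell.
\]

For (b), we first prove the bound whenever $a\ge1$ and $b\ge\max(2a,B\sqrt\ell)$, for a large constant $B\ge2$. Let $\psi(b)$ denote the probability in question. It is nondecreasing in the endpoint, as we see by changing a random zero to a one. Take iid Bernoulli$(z+d)$ entries, where $d=(b-a)/(2\ell)$. By Hoeffding's lemma, $e^{-8dh_t}$ is a supermartingale. So this walk stays positive with probability at least
\[
1-e^{-8da}\ge\tfrac12\min(1,ab/\ell).
\]
The variable $V=h_\ell-(a+b)/2$ is centered, with variance at most $\ell/4$. On $\{h_\ell>b\}$ we have $V>b/4$ and $h_\ell\le5V$. By (a), the probability of staying positive and ending above $b$ is
\[
\lesssim\min\Bigl\{\PP(V>b/4),\ \frac a\ell\,\EE[V;V>b/4]\Bigr\}\lesssim\min\Bigl(\frac\ell{b^2},\frac ab\Bigr)\le B^{-2}\min(1,ab/\ell).
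\]
The probability of staying positive and ending at or below $b$ is at most $\psi(b)$. Taking $B$ large gives $\psi(b)\gtrsim\min(1,ab/\ell)$.

It remains to treat $1\le a\le\sqrt\ell$ and $1\le b<B\sqrt\ell$. The midpoint height is a shifted hypergeometric variable, with nonnegative mean and variance $\asymp\ell$. By the normal approximation, it exceeds $2B\sqrt\ell$ with probability $\gtrsim1$. Given such a midpoint, the two halves are independent and uniformly ordered. Apply the case just proved to the first half and to the reversed second half. This gives probability $\gtrsim(a/\sqrt\ell)(b/\sqrt\ell)$, as required.
\end{proof}

\end{document}
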